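# A Square-Root Law for Quantized Parametric Dictionaries With Many Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parametric dictionary keeps finitely many members of a smooth family of atoms and represents the others by sparse combinations. We ask how accurate a combination of $L$ atoms can be when their $Q$ parameters are stored as multiples of $1/N$. Errors are measured as $N\to\infty$ with $Q$ and $L$ fixed. Local polynomial interpolation needs $\binom{k-1+Q}{Q}$ atoms for error $O(N^{-k})$. We show that $2k^2$ atoms suffice for every $Q$. Conversely, suppose that the derivatives of the atoms satisfy a linear independence condition. Then no such dictionary and no decomposition algorithm has error exponent above $\sqrt{2L}+2$ when $Q\ge10\sqrt L$, and our bound tends to $\sqrt L+1$ as $Q\to\infty$. For each fixed $Q$ we prove the weaker bound $O(L^{1/2+1/(2Q)})$. Under the same condition, atoms drawn from bounded densities have exponent $O(L^{1/Q})$ for fixed $Q$. A fixed number of orthogonal matching pursuit iterations, on a fine dictionary of unit-norm atoms, gains only a constant factor over the nearest atom.**

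***Index Terms*—Parametric dictionaries, sparse representation, quantization, interpolation, lower bounds, Diophantine approximation, orthogonal matching pursuit.**

## I. Introduction

SPARSE models often describe a signal through a few atoms $\phi(\theta)$, where $\phi$ is a known function and $\theta\in\mathbb R^Q$ collects quantities such as onset, rise time and decay time. A dictionary can hold only finitely many values of $\theta$. The atoms that occur in a new signal are usually absent from it and have to be synthesized from the stored ones.

Chaspari, Tsiartas, Tsilifis and Narayanan [1] choose the stored values by learning. They start from a Cartesian grid, draw new parameters by Markov chain Monte Carlo, and merge them by K-means. They then report the error of orthogonal matching pursuit (OMP) against the number of selected atoms, for several dictionary sizes. This raises the question of how far such error curves could be lowered by any learning method and any decomposition algorithm.

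We study the most favorable case, in which $\phi$ is exactly right and the signal is one noiseless atom. The error then comes only from the finiteness of the dictionary and from the decomposition. Our main restriction is that parameters are stored with finite precision.

### Related Work

Continuous basis pursuit reduces discretization error by interpolating locally between atoms [2]. Jacques and De Vleeschouwer bound the effect of discretization on matching pursuit [3], and Elvira *et al.* study exact recovery by OMP in the undiscretized family [4]. In model reduction, Bonito *et al.* analyze libraries of local Taylor spaces [5], while Nouy and Pasco select small spaces from a dictionary of snapshots [6].

For general smooth families, the best rate we have found in the literature is that of local polynomial reproduction [7]. It gives order $k$ with $\binom{k-1+Q}{Q}$ atoms. This order grows like $L^{1/Q}$ and equals one whenever $L\le Q$.

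Our constructions borrow an algebraic idea. Toom–Cook multiplication reads the digits of a number as the coefficients of a polynomial [8]. Bhargava *et al.* evaluate multivariate polynomials over finite fields by interpolating along curves through a subfield grid [9], following related work on Kakeya sets [10]. Our main lower bound compares a small determinant with its denominator, as in the method of Bombieri and Pila [11].

### Contributions

Table I summarizes the results. Order $\kappa$ means error $N^{-\kappa}$ for resolution $1/N$, and error $K^{-\kappa/Q}$ for $K$ atoms. The two meanings agree on a full grid. All upper limits on the order assume the regularity condition of Definition 2.1.

TABLE I. APPROXIMATION ORDER WITH $L$ ATOMS

| Dictionary and decomposition | Attainable | Upper limit |
|---|---|---|
| Quantized, best atoms, $Q\to\infty$ | $\sqrt{L/2}+1/4$ | $\sqrt L+1$ |
| Quantized, best atoms, $Q\ge10\sqrt L$ | $\sqrt{L/2}+1/4$ | $\sqrt{2L}+2$ |
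| Quantized, best atoms, any $Q$ | $\sqrt{L/2}+1/4$ | $35QL^{1/2+1/(2Q)}$ |
| Uniformly sampled, best atoms | any order below $\lfloor L^{1/Q}\rfloor$ (classical) | $2Q^3(L+1)^{1/Q}$ |
| Fine, unit-norm atoms, OMP | $1$ | $1$ |

The attainable order for quantized dictionaries exceeds that of local interpolation for every $Q\ge3$ once $L$ is large. In the first row, the two bounds differ asymptotically by a factor $\sqrt2$.

Section II formulates the problem, Section III gives the constructions, and Section IV gives the main lower bound. Section V treats sampling and OMP. Sections VI and VII discuss the results and conclude. Proofs are in the appendices.

### Notation

Let $\Theta=[0,1]^Q$. Distances between parameters use the maximum norm. For a finitely supported signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$. Positive constants $c,C$ may change between lines. They may depend on $Q$, $L$, $\phi$ and other fixed quantities, but never on $N$, $K$ or the selected atoms.

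## II. Problem Formulation

### A. Atoms and Dictionaries

Let $\phi$ be a $C^\infty$ map from a neighborhood of $\Theta$ to a real Hilbert space, such as $\mathbb R^P$. A dictionary is specified by a finite set $X\subset\Theta$. Its best $L$-term error is

$$e_L(\theta,X)=\min_{S\subset X,\ |S|\le L}\operatorname{dist}\big(\phi(\theta),\operatorname{span}\phi(S)\big).$$

The coefficients are unrestricted real numbers. The dictionary is *quantized at resolution $1/N$* if $X$ is contained in

$$G_N=\{0,1/N,\dots,1\}^Q .$$

Fixed-point storage with $b$ fractional bits corresponds to $N=2^b$. However $X\subset G_N$ was learned, we have $e_L(\theta,X)\ge e_L(\theta,G_N)$.

### B. Regular Families

Lower bounds need an assumption, since the error vanishes if $L$ stored atoms span the signal space.

*Definition 2.1 (Regular Family):* The map $\phi$ is $L$-regular if, for every set $Y\subset\Theta$ of at most $L+1$ points, the vectors $\partial^\alpha\phi(y)$, with $y\in Y$ and $|\alpha|\le L$, are linearly independent.

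Translates of a nonzero Schwartz function in $L^2(\mathbb R^Q)$, such as a Gaussian, are $L$-regular for every $L$. Indeed, the Fourier transform turns a linear relation into an exponential polynomial that vanishes on an open set. A finite-dimensional example is the vector of all monomials of degree below $(L+1)^2$, by Hermite interpolation. Normalizing the atoms preserves regularity.

### C. Objective

We want to bound

$$\kappa_\phi(L)=\sup\Big\{\kappa:\ \sup_{\theta\in\Theta}e_L(\theta,G_N)=O(N^{-\kappa})\text{ as }N\to\infty\Big\}.$$

This is the number of bits of accuracy that $L$ atoms deliver for each stored bit of a parameter.

## III. Approximation Along Curves

We pass a polynomial curve through $L$ grid points and very close to $\theta$, and interpolate $\phi$ along it. The interpolation is univariate, so the number of nodes does not depend on $Q$. Regularity is not needed in this section. The proofs are in Appendix A.

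### A. Curves From Digits

**Algorithm 1: Representation with $s^2+1$ grid atoms**

**Require:** $\theta\in\Theta$, integer $s\ge1$, large $N$

1. Set $R=\lceil\sqrt N\rceil$. Reflect each coordinate with $\theta_q>1/2$ by $u\mapsto1-u$.
2. Expand $N\theta_q=a_{q0}+a_{q1}R^{-1}+a_{q2}R^{-2}+\cdots$ in base $R$, where $a_{q0}=\lfloor N\theta_q\rfloor$.
3. Set $\gamma_q(t)=N^{-1}\sum_{j=0}^s a_{qj}t^j$, and undo the reflections.
4. For $l=0,\dots,s^2$, return $x_l=\gamma(l)$ and $w_l=\prod_{0\le i\le s^2,\ i\ne l}\frac{1/R-i}{l-i}$.

*Theorem 3.1 (Explicit Representation):* For all large $N$ and all $\theta\in\Theta$, Algorithm 1 returns points of $G_N$ with

$$\Big\|\phi(\theta)-\sum_lw_l\phi(x_l)\Big\|\le CN^{-1-s/2}.$$

Thus five grid atoms give second order in every dimension. Linear interpolation on a simplex uses $Q+1$.

### B. Curves With Unequal Coefficients

Algorithm 1 gives every nonconstant coefficient the same range. Letting the range shrink with the degree improves the order for large $L$.

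*Theorem 3.2 (Dimension-Free Order):* For every $L\ge1$ there are weights $w_1,\dots,w_L$, depending only on $L$, with the following property. For every $Q$, every smooth $\phi$, all large $N$ and all $\theta\in\Theta$, there are $x_1,\dots,x_L\in G_N$ with

$$\Big\|\phi(\theta)-\sum_{l=1}^Lw_l\phi(x_l)\Big\|\le CN^{-\sqrt{L/2}-1/4}.$$

## IV. Lower Bound for Quantized Dictionaries

*Definition 4.1 (Separation):* For a real polynomial $p=\sum p_\alpha x^\alpha$, let $\|p\|_A=\sum|p_\alpha|2^{|\alpha|}$. Given $\theta\in\Theta$, the separation of a finite set $S\subset\Theta$ is

$$E(S)=\sup\{|p(\theta)|:\ p=0\text{ on }S,\ \|p\|_A\le1\}.$$

We have $E(\emptyset)=1$, and $E$ decreases as $S$ grows. Multiplying polynomials, and testing with $x\mapsto x_q-y_q$, gives

$$E(S\cup T)\ge E(S)E(T),\qquad E(\{y\})\ge\|\theta-y\|/3. \tag{1}$$

*Definition 4.2 (Volume):* Fix a degree $D\ge1$ and put $M=\binom{D+Q}{Q}$. Let $v(x)\in\mathbb R^M$ list the monomials of degree at most $D$, starting with $1$. Using the Euclidean norm, define

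$$V(T)=\Big\|\bigwedge_{x\in T}v(x)\Big\|,\qquad V(\theta,T)=\Big\|v(\theta)\wedge\bigwedge_{x\in T}v(x)\Big\|.$$

A set $T$ is *independent* if $V(T)>0$. A *basis* of $S$ is a maximal independent subset.

Lemma 4.1 reduces the problem to bounding $E$ from below. Lemma 4.2 shows that a set has small volume if all its nonempty subsets approximate $\theta$ well. Lemma 4.3 shows that a grid set of small volume cannot approximate a typical $\theta$ too well. Hence every very accurate set contains an inefficient subset. Theorem 4.1 follows by removing such subsets one after another. The proofs are in Appendix B.

*Lemma 4.1 (Reduction to Polynomials):* Let $\phi$ be $L$-regular. For every signed measure $\mu$ supported on at most $L+1$ points of $\Theta$, and every smooth real function $f$,

$$|\mu(f)|\le C\|f\|_{C^L(\Theta)}\|\mu(\phi)\|. \tag{2}$$

In particular, $\operatorname{dist}(\phi(\theta),\operatorname{span}\phi(S))\ge cE(S)$ whenever $|S|\le L$, uniformly in $\theta$.

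*Lemma 4.2 (Volume Chain):* Every $T\subset\Theta$ with $|T|=j\ge1$ has a chain of subsets $T_1\subset\dots\subset T_j=T$, with $|T_i|=i$, such that

$$V(T)\le C\prod_{i=1}^{j-1}E(T_i),\qquad V(\theta,T)\le C\prod_{i=1}^{j}E(T_i).$$

*Lemma 4.3 (Arithmetic Separation):* For almost every $\theta$ and every $\varepsilon>0$, there is $c>0$ with the following property. For any $N$, if $S\subset G_N$ has a basis $T$ of size $1\le j<M$, then

$$E(S)\ge c\,\big(N^{Dj}V(T)\big)^{-(M+\varepsilon)/(M-j)}.$$

*Theorem 4.1 (Limit of Quantized Dictionaries):* Let $\phi$ be $L$-regular and let $m_0=\lceil4\sqrt L\rceil$. Choose $D\ge1$ with $M=\binom{D+Q}{Q}>m_0$, and put $\beta=M/(M-m_0)$. For almost every $\theta\in\Theta$ and every

$$\kappa>D\big(\beta+\sqrt{\beta L}\big),$$

we have $e_L(\theta,G_N)\ge N^{-\kappa}$ for all sufficiently large $N$.

Since this holds almost everywhere, it also limits the order of the root mean square error when $\theta$ has any fixed density.

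*Corollary 4.1 (Square-Root Law):* If $\phi$ is $L$-regular, then

$$\sqrt{L/2}+\tfrac14\ \le\ \kappa_\phi(L)\ \le\ \begin{cases}\sqrt{2L}+2,&Q\ge10\sqrt L,\\[2pt] 35\,Q\,L^{1/2+1/(2Q)},&Q\ge1.\end{cases}$$

For fixed $L$, the bound of Theorem 4.1 with $D=1$ tends to $\sqrt L+1$ as $Q\to\infty$. For an integer $k\ge1$, the least number of grid atoms that gives error $O(N^{-k})$ for every $Q$ and every smooth $\phi$ therefore lies between $(k-1)^2$ and $2k^2$.

## V. Sampled Dictionaries and Greedy Decomposition

Two ingredients used in [1], random draws of parameters and OMP, obey stronger limits. The proofs are in Appendix C.

### A. Sampled Parameters

*Theorem 5.1 (Limit of Sampled Dictionaries):* Let $\phi$ be $L$-regular. Let $x_1,x_2,\dots$ be random points of $\Theta$, each with conditional density at most a fixed constant given its predecessors. Put $X_K=\{x_1,\dots,x_K\}$. For every fixed $\theta\in\Theta$,

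$$\Pr\big(e_L(\theta,X_K)\ge K^{-\kappa/Q}\big)\to1\qquad(K\to\infty),$$

where $\kappa=2Q^3(L+1)^{1/Q}$. If $Q\ge2L$, the same holds with $\kappa=4\ln(L+1)$.

For independent uniform points and fixed $Q$, the growth $L^{1/Q}$ is sharp. Their covering radius is $O((\ln K/K)^{1/Q})$ with probability tending to one. Scale a fixed interpolation stencil for degree below $k$ to a large multiple of this radius, place it in $\Theta$ near $\theta$, and move each node to the nearest sample. The weights stay bounded, so the error is $O((\ln K/K)^{k/Q})$. This uses $\binom{k-1+Q}{Q}\le k^Q$ atoms.

For $Q\ge3$ and large $L$, a Cartesian grid therefore has strictly higher order than every dictionary covered by Theorem 5.1, at the same number of atoms.

### B. Orthogonal Matching Pursuit

At each iteration, OMP adds an atom with the largest absolute correlation with the residual. It then projects the signal onto the span of the selected atoms. Let $h(X)=\sup_{\theta\in\Theta}\operatorname{dist}(\theta,X)$.

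*Theorem 5.2 (Saturation of OMP):* Let $\phi$ be $L$-regular with unit-norm atoms. There is $h_0>0$ such that, if $h(X)\le h_0$, the residual $r_L$ after $L$ iterations of OMP on $\phi(\theta)$ satisfies

$$c\operatorname{dist}(\theta,X)\le\|r_L\|\le C\operatorname{dist}(\theta,X)\qquad\text{for all }\theta\in\Theta .$$

Comparing volumes gives $h(X)\ge\frac12|X|^{-1/Q}$. The order of OMP is thus at most one, however the parameters are learned.

## VI. Discussion

Within this model, better placement of the atoms can improve the worst-case error of OMP over that of a grid only by a constant factor. A different decomposition on the same grid raises the order from $1$ to at least $\sqrt{L/2}$. When $Q$ is large, no dictionary stored at that precision can improve this order by more than a constant factor.

These results concern exponents. The constants grow with $L$, and Theorem 3.2 relies on an ineffective Diophantine estimate. The constructions take $\theta$ as known, and we claim no practical gain at the dictionary sizes used in [1]. We have not verified our smoothness and regularity assumptions for the electrodermal atoms of [1], or the density assumption of Theorem 5.1 for its K-means centers. Theorem 4.1 limits a dictionary through its precision, and gives no bound in terms of its size alone.

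Two gaps remain. The leading constant in high dimension is only located between $1/\sqrt2$ and $1$. For fixed $Q\ge2$, the powers of $L$ in Corollary 4.1 differ by $1/(2Q)$. For example, with three parameters the order lies between constant multiples of $L^{1/2}$ and $L^{2/3}$.

## VII. Conclusion

For regular families with sufficiently many parameters, $L$ atoms with $b$-bit parameters can deliver on the order of $b\sqrt L$ bits of accuracy as $b\to\infty$, and no more. The number of grid atoms needed for order $k$ in all dimensions is quadratic in $k$. Sampling from bounded densities and greedy decomposition both fall short of this rate.

## Appendix A: Approximation Proofs

*Proof of Theorem 3.1:* Reflections preserve $G_N$, so assume $\theta_q\le1/2$ for all $q$. Each $N\gamma_q(l)$ is a nonnegative integer, and $\gamma_q(l)\le1/2+CR/N$. Hence $x_l\in G_N$ for large $N$. Truncating the expansion gives

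$$\|\gamma(1/R)-\theta\|\le N^{-1}R^{-s}\le N^{-1-s/2}.$$

Write $\phi=p+\psi$, where $p$ is the Taylor polynomial of degree $s$ at $\gamma(0)$. The polynomial $p\circ\gamma$ has degree at most $s^2$, so the Lagrange weights $w_l$ reproduce its value at $1/R$ exactly.

The remainder $\psi$ vanishes at $x_0$ and is $O(N^{-s-1})$ at $\gamma(1/R)$. For $l\ge1$ we have $\psi(x_l)=O((R/N)^{s+1})$. Also $w_l=O(1/R)$, because of the factor with $i=0$. These terms contribute $O(R^sN^{-s-1})=O(N^{-1-s/2})$. Since $\phi$ is Lipschitz, replacing $\gamma(1/R)$ by $\theta$ costs the same order. ∎

*Proof of Theorem 3.2:* For $L=1$, round $\theta$ to the grid. Let $L\ge2$ and $k=\sqrt{L/2}+1/4$.

*Step 1: Parameters.* Since $2k^2-k=L-1/8$, we can choose $\lambda\in(0,1)$ slightly above $k/L$ so that

$$L\lambda>k,\qquad \frac1{2\lambda}+\frac12>k.$$

Put $d=\lceil1/\lambda\rceil-1\ge1$ and $g=\sum_{j=0}^d(1-j\lambda)$. Then $g>k$, because

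$$g-\frac1{2\lambda}-\frac12=\frac{(1-d\lambda)((d+1)\lambda-1)}{2\lambda}\ge0 .$$

Fix $\varepsilon>0$ with $g-\varepsilon\ge k$ and $L(\lambda-2\varepsilon)\ge k$. Let $\tau=2^{-1/(d+1)}$, an algebraic number of degree $d+1$.

*Step 2: Integer polynomials.* We use Schmidt's theorem [12]. If $1,\alpha_1,\dots,\alpha_d$ are real algebraic numbers that are linearly independent over $\mathbb Q$, then for every $\eta>0$ there is $c>0$ such that

$$\Big|a_0+\sum_{j=1}^da_j\alpha_j\Big|\prod_{j=1}^d\max(1,|a_j|)^{1+\eta}\ge c\qquad\text{for all }a\in\mathbb Z^{d+1}\setminus\{0\}. \tag{3}$$

Take $\alpha_j=\tau^j$, and identify $a\in\mathbb R^{d+1}$ with the polynomial $a(t)=\sum a_jt^j$. Put $\delta=N^{1-g}$ and

$$\mathcal B=\{a:\ |a(\tau)|\le\delta,\quad |a_j|\le N^{1-j\lambda}\text{ for }1\le j\le d\}.$$

The bounds on $a_1,\dots,a_d$ are at least one and have product $1/\delta$. Hence $\mathcal B$ has volume $2^{d+1}$.

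If $\rho\le1$ and $\rho\mathcal B$ contains a nonzero integer point, then (3) gives $\rho\ge c\delta^\eta$. By Minkowski's second theorem [13], the successive minima of $\mathcal B$ have product at most one. The last minimum is therefore at most $C\delta^{-d\eta}$, so $C\delta^{-d\eta}\mathcal B$ contains $d+1$ linearly independent integer vectors. Take $\eta$ small and round coordinates with respect to these vectors. It follows that, for large $N$, every translate of $N^\varepsilon\mathcal B$ contains an integer point.

*Step 3: The curve.* Let $\sigma_q=1$ if $\theta_q\le1/2$, and $\sigma_q=-1$ otherwise. By Step 2 there is $b_q\in N^\varepsilon\mathcal B$ such that

$$N\gamma_q(t):=N\theta_q+\sigma_qN^{1-\lambda+2\varepsilon}(t-\tau)+b_q(t)$$

has integer coefficients. Put $r=N^{-\lambda+2\varepsilon}$, which tends to zero. On $[\tau,L]$,

$$\gamma_q(t)=\theta_q+\sigma_qr(t-\tau)+O(rN^{-\varepsilon}).$$

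As $\tau<1$, the points $x_l=\gamma(l)$, $1\le l\le L$, lie in $G_N$ for large $N$. The whole arc lies in a fixed compact neighborhood of $\Theta$ on which $\phi$ is smooth. Moreover,

$$\|\gamma(\tau)-\theta\|\le N^{\varepsilon-g}\le N^{-k}.$$

For $j\ge1$, the coefficient of $t^j$ in $\gamma_q$ is at most $2r^j$ in absolute value. Thus $\|\gamma^{(i)}\|\le Cr^i$ on $[\tau,L]$ for $1\le i\le L$. The chain rule gives $\|(\phi\circ\gamma)^{(L)}\|\le Cr^L\le CN^{-k}$.

Let $w_l$ be the Lagrange weights for evaluation at $\tau$ from the nodes $1,\dots,L$. Apply the interpolation remainder formula to $\langle u,\phi\circ\gamma\rangle$ for every unit vector $u$. This bounds the error at $\gamma(\tau)$ by $CN^{-k}$, and the Lipschitz bound on $\phi$ finishes the proof. ∎

## Appendix B: Proofs for Quantized Dictionaries

*Proof of Lemma 4.1:* Let $\|\mu\|_0=\max_{|\alpha|\le L}|\mu(x^\alpha)|$. List the support of $\mu$ as $y_0,\dots,y_L$, with repetitions if necessary. The Kergin interpolant of $f$ is the polynomial

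$$x\mapsto\sum_{j=0}^L\int_{\Delta_j}f^{(j)}\Big(y_0+\sum_{i=1}^js_i(y_i-y_0)\Big)[x-y_0,\dots,x-y_{j-1}]\,ds,$$

where $\Delta_j=\{s\in\mathbb R^j:s_i\ge0,\ \sum s_i\le1\}$ and $f^{(j)}$ is the $j$th total derivative. It agrees with $f$ at every $y_i$ [14]. Its degree is at most $L$, and its coefficients are at most $C\|f\|_{C^L(\Theta)}$. Hence

$$|\mu(f)|\le C\|f\|_{C^L(\Theta)}\|\mu\|_0. \tag{4}$$

It remains to show that $\|\mu\|_0\le C\|\mu(\phi)\|$. Otherwise there are measures $\mu_n$ with $\|\mu_n\|_0=1$ and $\mu_n(\phi)\to0$. Along a subsequence, their support points converge to the points of a set $Y$ with $|Y|\le L+1$. By (4), a further subsequence converges to a distribution of order at most $L$ supported on $Y$.

Such a distribution is a combination of derivatives of order at most $L$ at the points of $Y$. It is nonzero, since its moments of degree at most $L$ have maximum modulus one. It annihilates $\langle u,\phi\rangle$ for every $u$, which contradicts regularity. This proves (2).

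Finally, $\|p\|_{C^L(\Theta)}\le C\|p\|_A$ for all polynomials, because $n^L\le C2^n$. Apply (2) to $\mu=\delta_\theta-\sum_{x\in S}c_x\delta_x$ and to polynomials that vanish on $S$. ∎

*Proof of Lemma 4.2:* The distance from $v(\theta)$ to $\operatorname{span}v(U)$ is the largest value of $|p(\theta)|$ over polynomials of degree at most $D$ that vanish on $U$ and have Euclidean coefficient norm at most one. These polynomials satisfy $\|p\|_A\le C$. So, for every finite $U$,

$$V(\theta,U)\le CE(U)V(U). \tag{5}$$

Let $T=\{x_1,\dots,x_j\}$ with $j\ge2$, and put $u_i=v(x_i)-v(\theta)$. Expanding gives

$$\bigwedge_iv(x_i)=\bigwedge_iu_i+\sum_i\pm\,v(\theta)\wedge\bigwedge_{l\ne i}u_l .$$

The $i$th term of the sum has norm $V(\theta,T\setminus\{x_i\})$. Every $u_i$ has first coordinate zero, so $v(\theta)$ is at distance at least one from their span. Therefore

$$\Big\|\bigwedge_iu_i\Big\|\le\|u_1\|\,\Big\|\bigwedge_{l\ne1}u_l\Big\|\le CV(\theta,T\setminus\{x_1\}).$$

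Together with (5), this gives a subset $T_{j-1}$ of size $j-1$ with

$$V(T)\le CE(T_{j-1})V(T_{j-1}).$$

Iterate, and use $V(T_1)\le C$, to obtain the first inequality. One more use of (5) gives the second. ∎

*Proof of Lemma 4.3:* We use two published results.

The first is due to Kleinbock and Margulis [15]. Let $1,f_1,\dots,f_n$ be linearly independent real analytic functions on a connected open set. For almost every $\theta$ and every $\varepsilon>0$, there is $c>0$ such that $|a_0+\sum a_if_i(\theta)|\ge c\|a\|^{-n-\varepsilon}$ for all nonzero integer vectors $a$. For the monomials this reads

$$|\langle a,v(\theta)\rangle|\ge c\|a\|^{-(M-1)-\varepsilon}. \tag{6}$$

The second is Siegel's lemma in the form of Bombieri and Vaaler [16]. An integer $j\times M$ matrix $Z$ of rank $j<M$ has a nonzero integer null vector $a$ with

$$\|a\|_\infty\le\det(ZZ^T)^{1/(2(M-j))}.$$

Take the rows of $Z$ to be $N^Dv(x)$, $x\in T$. Then $\sqrt{\det(ZZ^T)}=N^{Dj}V(T)$. Since $T$ is a basis, the polynomial $p=\langle a,v(\cdot)\rangle$ vanishes on all of $S$. Also $\|p\|_A\le C\|a\|$. By (6), $E(S)\ge c\|a\|^{-M-\varepsilon}$, and the bound on $a$ gives the claim. ∎

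*Proof of Theorem 4.1:* Fix $\theta$ as in Lemma 4.3, and suppose that the conclusion fails for some $\kappa$. By Lemma 4.1, for infinitely many $N$ there is $S_N\subset G_N$ with $|S_N|\le L$ and $E(S_N)\le CN^{-\kappa}$.

*Step 1: Limiting exponents.* Pass to a subsequence on which $|S_N|=n$ is constant, and label the points $1,\dots,n$. For a set $I$ of labels, let $S_{N,I}$ be the corresponding points. Pass to a further subsequence on which the family of independent label sets is constant and all the limits

$$F(I)=\lim_N\frac{-\ln E(S_{N,I})}{D\ln N}\in[0,\infty]$$

exist. The function $F$ is nondecreasing and $F(\emptyset)=0$. It is subadditive by (1). It is finite on singletons by Lemma 4.3, and hence finite everywhere. Our assumption gives

$$F(\{1,\dots,n\})\ge\kappa/D. \tag{7}$$

*Step 2: An accurate set has an inefficient subset.* We claim that, for every integer $1\le m\le m_0$,

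$$F(I)>\frac{\beta(m+3)}4\quad\Longrightarrow\quad F(J)\le\frac{2|J|}m\ \text{ for some nonempty }J\subset I. \tag{8}$$

Suppose instead that $F(J)>2|J|/m$ for every nonempty $J\subset I$. There are finitely many label sets, so these inequalities hold with a common margin. Let $T\subset S_{N,I}$ be independent, with $|T|=j$. Since $\sum_{i<j}2i/m=j(j-1)/m$, Lemma 4.2 gives, for some fixed $\eta>0$ and all large $N$,

$$N^{Dj}V(T)\le C\,N^{Dj(m+1-j)/m-\eta(j-1)}. \tag{9}$$

The left side is the norm of a nonzero integer vector, so it is at least one. For $j=m+1$ the right side tends to zero. Hence a basis of $S_{N,I}$ has size $j\le m<M$.

Apply Lemma 4.3 and (9) to this basis. Letting $N\to\infty$ and then $\varepsilon\to0$ gives

$$F(I)\le\frac M{M-j}\cdot\frac{j(m+1-j)}m\le\beta\,\frac{(m+1)^2}{4m}\le\frac{\beta(m+3)}4 .$$

This proves (8).

*Step 3: Removing subsets.* Define

$$\Psi(y)=\int_0^y\min\Big\{\frac{m_0}2,\ 2\Big(\frac u\beta-1\Big)_+\Big\}\,du .$$

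We prove $\Psi(F(I))\le|I|$ by induction on $|I|$. Put $y=F(I)$. If $y\le\beta$, then $\Psi(y)=0$. Otherwise let

$$m=\min\{m_0,\ \lceil4y/\beta\rceil-4\}\ge1 .$$

Then $m+3<4y/\beta$, so (8) supplies a nonempty set $J$. Put $y'=F(I\setminus J)$. Monotonicity and subadditivity give $0\le y-y'\le2|J|/m$. The integrand of $\Psi$ is at most $m/2$ on $[0,y]$. Therefore

$$\Psi(y)\le\Psi(y')+|J|\le|I\setminus J|+|J|=|I|.$$

Finally, $2\sqrt{L/\beta}\le m_0/2$, so $\Psi(\beta+\sqrt{\beta L})=L$. Since $\Psi$ is strictly increasing beyond $\beta$, we get $F(\{1,\dots,n\})\le\beta+\sqrt{\beta L}$. This contradicts (7). ∎

*Proof of Corollary 4.1:* The lower bound on $\kappa_\phi(L)$ is Theorem 3.2. Note that $m_0\le5\sqrt L$.

If $Q\ge10\sqrt L$, take $D=1$. Then $\beta=(Q+1)/(Q+1-m_0)\le2$, and $\beta\to1$ as $Q\to\infty$.

For general $Q$, take $D=\lfloor Q(2m_0)^{1/Q}\rfloor$. Then $M\ge(1+D/Q)^Q\ge2m_0$, so $\beta\le2$ and

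$$\kappa_\phi(L)\le Q(10\sqrt L)^{1/Q}(2+\sqrt{2L})\le35\,QL^{1/2+1/(2Q)}.$$

Regular families exist in every dimension, so order $k$ in all dimensions requires $k\le\sqrt L+1$. Theorem 3.2 attains this order with $L=2k^2$. ∎

## Appendix C: Proofs for Sampling and OMP

*Proof of Theorem 5.1:* Fix $j\le L$ and indices $i_1<\dots<i_j$, and let $T=\{x_{i_1},\dots,x_{i_j}\}$. Let $d_l$ be the distance from $v(x_{i_l})$ to the span of $v(\theta),v(x_{i_1}),\dots,v(x_{i_{l-1}})$. Then $V(\theta,T)\ge\prod_ld_l$. We first choose $D$ and $\nu_j$ so that

$$\Pr(d_l\le\delta\mid x_1,\dots,x_{i_l-1})\le C\delta^{\nu_j},\qquad0<\delta\le1. \tag{10}$$

For general $Q$, take $D=\lfloor Q(j+1)^{1/Q}\rfloor$, so that $M\ge j+1$. The span has a unit normal vector, which defines a polynomial $p$ with $d_l\ge|p(x_{i_l})|$. A polynomial of degree at most $D$ with unit coefficient norm satisfies $\operatorname{vol}\{x\in\Theta:|p(x)|\le\delta\}\le C\delta^{1/D}$ [17]. Thus (10) holds with $\nu_j=1/(Q(j+1)^{1/Q})$.

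If $Q\ge2L$, we may take $D=1$ instead. Suppose that a vector in the span is within $\delta$ of $v(x)$. Adding a multiple of $v(\theta)$ makes its first coordinate equal to one and moves it by at most $C\delta$. So $x$ lies within $C\delta$ of the affine hull of $\theta,x_{i_1},\dots,x_{i_{l-1}}$, which has dimension at most $L-1$. Thus (10) holds with $\nu_j=Q/2$.

In either case, successive conditioning gives $\mathbb E[V(\theta,T)^{-s}]\le C$ for each $0<s<\nu_j$. Fix $\varepsilon>0$ and choose $s>\nu_j/(1+\varepsilon)$. Apply Markov's inequality and a union bound over at most $K^j$ index sets. With probability tending to one,

$$V(\theta,T)\ge K^{-(1+\varepsilon)j/\nu_j}\quad\text{for all }T\subset X_K\text{ with }1\le|T|=j\le L. \tag{11}$$

Put $\rho_j=2/((j+1)\nu_j)$. This sequence is nonincreasing in both cases, and $\sum_{i\le j}i\rho_j=j/\nu_j$. By (11) and Lemma 4.2, every $j$-point subset of $X_K$ contains a subset $T_i$, of some size $i\ge1$, with

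$$E(T_i)\ge cK^{-(1+\varepsilon)i\rho_j}.$$

Start from any $S\subset X_K$ with $|S|\le L$, remove such a subset, and repeat until no points remain. Since $i\rho_j\le\rho_j+\dots+\rho_{j-i+1}$, inequality (1) gives

$$E(S)\ge cK^{-(1+\varepsilon)(\rho_1+\dots+\rho_L)}.$$

Comparison with an integral shows that $\sum_{j\le L}\rho_j$ is strictly below $2Q^2(L+1)^{1/Q}$ in the first case, and strictly below $4\ln(L+1)/Q$ in the second. Take $\varepsilon$ small and apply Lemma 4.1. ∎

*Proof of Theorem 5.2:* The first iteration finds the best one-term approximation, and later iterations do not increase the error. This gives the upper bound.

Let $r_j\ne0$ be the residual after $j<L$ iterations, and put $f=\langle r_j/\|r_j\|,\phi\rangle$. We have $r_j=\mu(\phi)$ for a measure $\mu$ on at most $L$ points, and $\mu(f)=\|r_j\|$. By (2), $\|f\|_{C^L(\Theta)}\ge c$.

The functions $\langle u,\phi\rangle$ with $\|u\|\le1$ are bounded in $C^{L+1}(\Theta)$, and hence precompact in $C^L(\Theta)$. A sequence of them that tends to zero uniformly therefore tends to zero in $C^L(\Theta)$. It follows that $\sup_\Theta|f|\ge\eta$, for some $\eta>0$ depending only on $\phi$ and $L$.

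Let $\Lambda$ be a Lipschitz constant of $\phi$, and put $h_0=\min\{1,\eta/(2\Lambda)\}$. If $h(X)\le h_0$, the next selected parameter satisfies $|f(x_{j+1})|\ge\eta/2$. Orthogonality gives $f(x_i)=0$ for $i\le j$, so $\|x_{j+1}-x_i\|\ge h_0$.

At most one point of the selected set $S$ is therefore at distance less than $h_0/2$ from $\theta$. By (1),

$$E(S)\ge\tfrac13(h_0/6)^{L-1}\operatorname{dist}(\theta,X).$$

This also holds if OMP stops early with zero residual. Lemma 4.1 completes the proof. ∎
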